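# Recursive local polynomial regression at almost every point: no mixing rate is needed when the design has a density

Claude

*Autonomous unpublished manuscript*

## Abstract

The recursive local polynomial smoother is studied for stationary strongly mixing data. Suppose that the regressor has a density, the response is integrable and the bandwidths satisfy the usual averaging condition. The smoother is then shown to converge almost surely at almost every point, however slowly the mixing coefficients $\alpha(k)$ tend to zero. For arbitrary design distributions a rate is needed. With bounded responses, a continuous kernel and bandwidths $n^{-\kappa}$, $0<\kappa<1/d$, the local constant smoother converges almost everywhere if $\sum\alpha(k)/(k\log k)<\infty$. No weaker rate suffices, except possibly at one endpoint of the family of weights. Finally, for a real regressor, a smooth regression function and martingale difference errors whose conditional variance depends only on the regressor, an iterated logarithm rate and asymptotic normality are obtained without a mixing rate.

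**Key Words:** Almost everywhere convergence, local polynomial fitting, recursive nonparametric estimation, strongly mixing processes.

**AMS subject classification:** 62G08, 62M09, 60F15.

## 1 Introduction

Local polynomial fitting is a standard method for estimating a regression function (Fan and Gijbels, 1996). In its recursive form each observation keeps the bandwidth it received on arrival, so the fit can be updated at a fixed cost. Since sequential data are usually dependent, a basic question is how much dependence the method tolerates.

For independent data, kernel smoothers converge almost surely at almost every point under very general conditions; see Devroye (1981) and, for recursive estimators, Greblicki and Pawlak (1987) and Walk (2001). At the other extreme, no density or regression estimator is consistent for all ergodic processes (Adams and Nobel, 1998; Nobel, 1999). Positive results for ergodic data require additional structure, such as conditional densities given the past (Györfi and Masry, 1990) or a known Lipschitz constant (Yakowitz *et al.*, 1999).

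Most work between these extremes assumes strong mixing together with a rate of decay for the coefficients. Examples are Masry (1987, 1996), Roussas (1992), Irle (1997), Amiri and Thiam (2013) and Matsuoka and Torrent (2026). Steinwart *et al.* (2009) also need a rate when the tuning parameters are fixed in advance. Huang *et al.* (2014) obtain sharp results for recursive estimators under a different quantitative measure of dependence.

Vilar-Fernández and Vilar-Fernández (2000) introduced the family of smoothers considered here. Their strong consistency theorem assumes a moment of order $\delta>2$, a bounded conditional density, a smooth regression function, and a convergent series that links the mixing coefficients to the bandwidths. Thus their admissible bandwidths depend on a mixing rate which the user does not know.

This paper shows that at almost every point these assumptions can be dropped. Strong mixing, a design density and an integrable response are enough. To our knowledge, this is the first almost everywhere strong law for kernel smoothers that covers every such process. Without a design density the statement is false, and we identify the mixing rate that restores it for local constant fitting with bounded responses.

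Section 2 defines the estimator. Section 3 treats designs with a density, and Section 4 arbitrary designs. Section 5 gives rates and the limit distribution for martingale difference errors. The proofs are collected in the appendix.

## 2 Recursive local polynomial regression

Let $(X_t,Y_t)$, $t\in\mathbb Z$, be strictly stationary in $\mathbb R^d\times\mathbb R$, with $E|Y_0|<\infty$. Denote by $\mu$ the law of $X_0$, and put $m(x)=E(Y_0\mid X_0=x)$. The mixing coefficient $\alpha(k)$ is the supremum of $|P(A\cap B)-P(A)P(B)|$ over events $A$ determined by the observations up to time $0$ and events $B$ determined by those from time $k$ on.

Let $U(u)$ be the vector of monomials $u^a$ with $|a|\le p$, the constant coming first. Given a kernel $K$, bandwidths $h_t$ and $\eta\in[0,d]$, the estimator $\widehat\beta_n$ minimizes

$$
\sum_{t=1}^n\big(Y_t-\beta^\top U(X_t-x)\big)^2\omega_t,\qquad \omega_t=h_t^{\eta-d}K(u_t),\qquad u_t=\frac{X_t-x}{h_t}.
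$$

Write $H_n=\operatorname{diag}(h_n^{|a|})$ and $U_{n,t}=U((X_t-x)/h_n)$. Then

$$
H_n\widehat\beta_n=S_n^{-1}T_n,\qquad S_n=\frac1{nh_n^\eta}\sum_{t=1}^n\omega_tU_{n,t}U_{n,t}^\top,\qquad T_n=\frac1{nh_n^\eta}\sum_{t=1}^n\omega_tU_{n,t}Y_t .
$$

We set $\widehat\beta_n=0$ when $S_n$ is singular. Since $\omega_t$ does not depend on $n$, each new observation changes the normal equations by a rank-one update.

The first component of $\widehat\beta_n$ is denoted by $\widehat m_n(x)$. For $p=0$ it equals $\sum\omega_tY_t/\sum\omega_t$. This is the recursive Nadaraya-Watson estimator when $\eta=0$, and the estimator of Devroye and Wagner (1980) when $\eta=d$.

## 3 Almost sure convergence

Call a Borel function *regular* if it is bounded, compactly supported and continuous Lebesgue almost everywhere. The following assumptions will be used.

**(B1)** $K$ is regular and nonnegative, and $\int K>0$.

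**(B2)** $h_n\downarrow0$, and $\sum_{t\le n}h_t^\gamma=O(nh_n^\gamma)$ for $\gamma=\max(d,\eta+2p)$.

**(B3)** $\alpha(k)\to0$.

**(B4)** $X_0$ has a density $f$, and $E|Y_0|<\infty$.

Assumption (B2) holds for $h_n=cn^{-\kappa}$ with $0<\kappa<1/\gamma$. For $d=1$ it follows from the finiteness of the limits that enter the bias formula of Vilar-Fernández and Vilar-Fernández (2000). It implies the same bound for all smaller exponents, and in particular

$$
h_n\downarrow0,\qquad \sum_{t\le n}h_t^d=O(nh_n^d).\tag{3.1}
$$

The main result is a strong law for kernel sums.

**Theorem 3.1.** *Assume (B3), (B4) and (3.1). For Lebesgue almost every $x$, the following hold with probability one.*

(i) *For every regular $\varphi$ on $[0,1]\times\mathbb R^d$,*

$$
\frac1{nh_n^d}\sum_{t=1}^n\varphi\Big(\frac tn,\frac{X_t-x}{h_n}\Big)Y_t\longrightarrow f(x)m(x)\iint\varphi .
$$

(ii) *For every regular $\psi$ on $\mathbb R^d$ and every real $\lambda$ with $\sum_th_t^\lambda=\infty$,*

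$$
\frac{\sum_{t=1}^nh_t^{\lambda-d}\psi(u_t)Y_t}{\sum_{t=1}^nh_t^\lambda}\longrightarrow f(x)m(x)\int\psi .
$$

Part (i) covers the nonrecursive density and regression estimators. Part (ii) gives the result for the recursive smoother.

**Theorem 3.2.** *Assume (B1)-(B4). For $\mu$-almost every $x$,*

$$
H_n\widehat\beta_n\longrightarrow(m(x),0,\dots,0)^\top\quad\text{almost surely}.
$$

*In particular, $\widehat m_n(x)\to m(x)$ almost surely.*

If $m$ has a vector $\beta$ of Taylor coefficients at $x$, this says that $H_n(\widehat\beta_n-\beta)\to0$. That is the conclusion of Theorem 4.1 of Vilar-Fernández and Vilar-Fernández (2000).

For the recursive Nadaraya-Watson estimator, the admissible bandwidths are exactly those of the independent case.

**Theorem 3.3.** *Let $p=\eta=0$, and assume (B1), $h_n\downarrow0$ and $nh_n^d\uparrow\infty$. The following are equivalent.*

(i) *$\widehat m_n(x)\to m(x)$ almost surely for $\mu$-almost every $x$, for every process satisfying (B3) and (B4).*

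(ii) *The same holds for every i.i.d. sequence satisfying (B4).*

(iii) *Condition (3.1) holds.*

Strong mixing cannot be replaced by ergodicity in Theorem 3.1. Otherwise Scheffé's lemma would give a density estimator that is $L^1$ consistent for all ergodic processes, contrary to Adams and Nobel (1998).

Exceptional points can occur even when $f$ and $m$ are locally constant. Consider the Markov chain on $[-1,1]\times\mathbb R$ that leaves the state $(x,y)$ with probability $e^{-1/|x|}$. On leaving, it draws a new $x$ from the density proportional to $e^{-1/|x|}$, and independently a new $y$ from $N(1,1)$. The chain is Harris recurrent and aperiodic, and under its invariant law $X$ is uniform and $m\equiv1$. Hence it is strongly mixing. For $h_t=t^{-\kappa}$, the probabilities of a jump into the window around $0$ at time $t$ are summable. So only finitely many observations ever receive weight at $x=0$, and $\widehat m_n(0)$ does not tend to $1$.

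## 4 Arbitrary design distributions

In this section $\mu$ is any probability measure on $\mathbb R^d$, and we assume

**(B5)** $p=0$; $K$ is continuous, nonnegative and compactly supported, with $K(0)>0$; and $h_n=n^{-\kappa}$ with $0<\kappa<1/d$.

**Theorem 4.1.** *Assume (B5), let $Y_0$ be bounded, and suppose that*

$$
\sum_{k\ge2}\frac{\alpha(k)}{k\log k}<\infty.\tag{4.1}
$$

*Then $\widehat m_n(x)\to m(x)$ almost surely, for $\mu$-almost every $x$.*

Condition (4.1) holds, for example, when $\alpha(k)=O((\log\log k)^{-1-\varepsilon})$. The next theorem shows that it cannot be weakened.

**Theorem 4.2.** *Assume (B5) and $\eta<d$. Let $\bar\alpha(k)\downarrow0$ satisfy $\sum_{k\ge2}\bar\alpha(k)/(k\log k)=\infty$. There is a stationary process with $\alpha(k)\le\bar\alpha(k)$ for all $k\ge1$, $|Y_t|=1$ and $m\equiv0$, such that*

$$
P\big(\widehat m_n(x)\to0\big)\le\tfrac12\qquad\text{for $\mu$-almost every }x .
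$$

We do not know whether (4.1) is also necessary when $\eta=d$.

## 5 Rates and asymptotic normality

Let $d=1$, $\varepsilon_t=Y_t-m(X_t)$ and $\mathcal F_t=\sigma(X_t;\,(X_s,Y_s),\,s<t)$. The next assumption covers regression with i.i.d. errors independent of the design, as well as nonlinear autoregression.

**(B6)** $m$ has $p+1$ continuous derivatives, $E\varepsilon_t^2<\infty$, $E(\varepsilon_t\mid\mathcal F_t)=0$ and $E(\varepsilon_t^2\mid\mathcal F_t)=\sigma^2(X_t)$.

Put $\kappa=1/(2p+3)$ and $\beta=(m^{(i)}(x)/i!)_{0\le i\le p}$. For $0\le i,j\le p$ define

$$
S_{ij}=\frac{\int u^{i+j}K}{1-\kappa(\eta+i+j)},\qquad 
\widetilde S_{ij}=\frac{\int u^{i+j}K^2}{1-\kappa(2\eta+i+j-1)},\qquad 
b_i=\frac{\int u^{i+p+1}K}{1-\kappa(\eta+i+p+1)} .
$$

**Theorem 5.1.** *Assume $d=1$, (B1), (B3), (B4) and (B6), and let $h_n=cn^{-1/(2p+3)}$. For $\mu$-almost every $x$,*

$$
H_n(\widehat\beta_n-\beta)=O\bigg(\Big(\frac{\log\log n}{nh_n}\Big)^{1/2}\bigg)\quad\text{almost surely},
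$$

*and*

$$
\sqrt{nh_n}\Big(H_n(\widehat\beta_n-\beta)-h_n^{p+1}\frac{m^{(p+1)}(x)}{(p+1)!}S^{-1}b\Big)\ \Longrightarrow\ N\Big(0,\frac{\sigma^2(x)}{f(x)}S^{-1}\widetilde SS^{-1}\Big).
$$

In this model, therefore, the asymptotic bias and variance are those of independent data at almost every point, whatever the mixing rate.

## Appendix: proofs

Time will be divided into nested blocks. After certain "closed" blocks are discarded, variances add almost as they do under independence. The discarded observations have small total mass, but this does not control their effect at a given point. We therefore feed them back gradually, with a quota for each box in time and space. Conservation of mass then bounds both the variances and the frequency of exhausted quotas, summed over all scales.

Lemma A.1 is a form of Bradley's (1990) theorem that strong mixing is $\rho$-mixing except on small sets. Iterating a variance bound over scales goes back to Ibragimov (1975). Randomly shifted grids are a standard device of harmonic analysis, and the quota rule is in the spirit of the filling scheme of Chacon and Ornstein (1960).

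Throughout, $B(x,r)$ is a closed ball, $\|\cdot\|$ is the $L^2(P)$ norm, and $C$ denotes constants that may change from line to line. We use the differentiation theorem: if $\nu$ is a Radon measure and $g\in L^1(\nu)$, the $\nu$-average of $|g-g(x)|$ over $B(x,r)$ tends to zero with $r$, for $\nu$-almost every $x$. Also $\liminf_{r\to0}r^{-d}\mu(B(x,r))>0$ for $\mu$-almost every $x$ (see Devroye, 1981).

### A.1 Open and closed blocks

**Lemma A.1.** *Let $\mathcal A,\mathcal B$ be countably generated $\sigma$-fields whose strong mixing coefficient is at most $a>0$, and let $\rho>0$. There is a random variable $w\in[0,1]$, with $Ew\le16a/\rho$, such that for all $F\in L^2(\mathcal A)$ and $G\in L^2(\mathcal B)$,*

$$
|\operatorname{Cov}(F,G)|\le\rho\|F\|\|G\|+\|F\sqrt w\|\,\|G\|+\|F\|\,\|G\sqrt w\|.\tag{A.1}
$$

*Proof.* First let the $\sigma$-fields be finite, with atoms $A_i$ and $B_j$ on which $F$ and $G$ take the values $F_i$ and $G_j$. We have $|\operatorname{Cov}(F,G)|\le4a\|F\|_\infty\|G\|_\infty$. Grothendieck's factorization theorem (Pisier, 2012, Section 2), whose constant is less than $2$, gives probability vectors $\lambda,\lambda'$ such that

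$$
|\operatorname{Cov}(F,G)|\le8a\Big(\sum\lambda_iF_i^2\Big)^{1/2}\Big(\sum\lambda'_jG_j^2\Big)^{1/2}\quad\text{for all }F,G.
$$

Let $A$ be the union of the atoms with $\lambda_i>\rho P(A_i)/(8a)$, and define $B$ in the same way. Each has probability at most $8a/\rho$. The decomposition

$$
\operatorname{Cov}(F,G)=\operatorname{Cov}(F1_{A^c},G1_{B^c})+\operatorname{Cov}(F1_A,G)+\operatorname{Cov}(F1_{A^c},G1_B)
$$

gives (A.1) with $w=1_{A\cup B}$.

In general, take increasing finite $\sigma$-fields that generate $\mathcal A$ and $\mathcal B$, and let $w$ be a weak $L^2$ limit point of the corresponding variables. Then (A.1) holds for $F,G$ measurable with respect to the finite fields, and it extends by density. ∎

Let $\zeta_t=((X_t^+,Y_t^+),(X_t^-,Y_t^-))$ consist of two independent copies of the process. Its mixing coefficients are at most $2\alpha(k)$ (Bradley, 2005, Section 5). The *swap* is the measure-preserving map that exchanges the two copies.

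Fix an even integer $M\ge4$. Let $o_0,o_1,\dots$ be i.i.d., uniform on $\{0,\dots,M-1\}$ and independent of $\zeta$, and put $O_j=\sum_{i<j}o_iM^i$. The *blocks of level $j$* are the translates of the integer interval $[-O_j,M^j-O_j)$ by multiples of $M^j$. Each block of level $j+1$ is the union of $M$ blocks of level $j$. Write $I_j(t)$ for the level-$j$ block containing $t$, and $\zeta_I$ for the data in $I$. The $\sigma$-fields $\mathcal G_j=\sigma(O_j,\zeta_{I_j(0)})$ increase with $j$.

The grid and the data are jointly stationary. Given the grid, the data in all blocks of one level have the same law, so we often omit the block inside expectations. Since $O_j$ is uniform, the expected sum of a quantity over the times of a level-$j$ block equals $M^j$ times its expectation at time $0$.

**Lemma A.2.** *Assume (B3), and put $\alpha_j=\alpha(M^j/2)+2^{-j}$ for $j\ge1$. Each block $I$ can be labelled open, neutral or closed, by a swap-invariant function of $\zeta_I$, so that blocks of level $0$ are closed and the following hold.*

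(a) *Let $I_1,\dots,I_M$ be consecutive fixed intervals of length $M^j$. Let $F_r=F(\zeta_{I_r})$ be centred, square integrable and zero when $I_r$ is closed. Then $E(\sum_rF_r)^2\le4M\,EF_1^2$.*

(b) *$P(I_l(0)\text{ is not open for some }l\ge j)\le C\alpha_j$.*

(c) *On the event that $I_j(0)$ is open, $P(I_l(0)\text{ is closed for some }l>j\mid\mathcal G_j)\le1/2$.*

(d) *For each $R$, almost surely, all level-$j$ blocks inside $[-RM^j,RM^j]$ are open for all large $j$.*

*Proof.* Put $\rho=1/(2M)$ and $\delta=1/(96M^4)$. For $i\ge0$, let $j_i$ be the first $j\ge1$ with $\alpha_j\le2^{-i}$. Apply Lemma A.1 to $\sigma(\zeta_t,t\le0)$ and $\sigma(\zeta_t,t\ge M^{j_i}/2)$, obtaining $\widetilde w_i$ with $E\widetilde w_i\le C2^{-i}$.

Let $w^{(j)}$ be the supremum of the $\widetilde w_i$ and their swapped versions over all $i$ with $2^{-i}<2\alpha_j$. Then $w^{(j)}$ is swap-invariant and nonincreasing in $j$, and $Ew^{(j)}\le C\alpha_j$. One of these indices $i$ has $j_i\le j$. Hence (A.1) holds with $w^{(j)}$ across a gap of length $M^j/2$. Denote the time shifts of $w^{(j)}$ by $w_t^{(j)}$.

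Let $\Omega_j$ be the event that the average of $w^{(j)}_t$ over $I_l(0)$ exceeds $\delta$ for some $l>j$. These events decrease. Within any block, the sub-blocks with average above $\delta$ cover a fraction at most $\delta^{-1}$ times the block average. Therefore $P(\Omega_j)\le Ew^{(j)}/\delta$.

The sequence $Z_j=P(\Omega_j\mid\mathcal G_j)$ is a nonnegative supermartingale. A time shift by $O_j$ shows that $Z_j=z_j(\zeta_{I_j(0)})$, where $z_j$ does not depend on $O_j$ and can be chosen swap-invariant. Call a block of level $j\ge1$ open if $z_j\le\delta$, closed if $z_j>2\delta$, and neutral otherwise. The maximal inequality for nonnegative supermartingales gives (b) and (c).

Part (a) is trivial for $j=0$. For $j\ge1$, let $\bar w$ be the average of $w_t^{(j)}$ over $J=\bigcup_rI_r$. The interval $J$ is one of $M$ equally likely positions for the parent of $I_r$, so

$$
P(\bar w>\delta\mid\zeta_{I_r})\le Mz_j(\zeta_{I_r}).
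$$

Thus $E(\bar w\mid\zeta_{I_r})\le3M\delta$ when $I_r$ is not closed.

Let $r'\ge r+2$. Inequality (A.1) applies to $F_r$ and $F_{r'}$ with $w_t^{(j)}$, for every $t$ in the first half of $I_{r+1}$. The average of $w_t^{(j)}$ over these $t$ is at most $2M\bar w$. Averaging (A.1) over them gives

$$
|EF_rF_{r'}|\le\big(\rho+2\sqrt{6M^2\delta}\big)EF_1^2=M^{-1}EF_1^2 .
$$

There are fewer than $3M$ pairs with $|r-r'|\le1$, and (a) follows.

For (d), let $\chi_t$ indicate that $I_l(t)$ is not open for some $l\ge L$. This sequence is stationary, with mean at most $C\alpha_L$. A block of level $j\ge L$ inside $[-RM^j,RM^j]$ that is not open forces the average of $\chi_t$ over that interval to be at least $1/(2R+1)$. By the maximal ergodic inequality, this happens for some $j\ge L$ with probability at most $C_R\alpha_L$, which tends to zero. ∎

### A.2 A strong law for boxes

Assume (B3) and $Y_t\ge0$. We treat two cases together.

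* **Case I:** (B4) holds, and $\nu$ is Lebesgue measure.
* **Case II:** $Y_0$ is bounded, (4.1) holds, and $\nu=\mu$. By condensation, $\sum_j\alpha_j/j<\infty$.

Let $s_j\downarrow0$ be powers of $2$ such that

$$
M^{j+1}s_{j+1}^d\ge16\,M^js_j^d .\tag{A.2}
$$

Let $\mathcal P_j$ be the partition of $\mathbb R^d$ into dyadic cubes of side $s_j$. A cube is always regarded as carrying its level. Put

$$
N(I,c)=\sum_{t\in I}Y_t1\{X_t\in c\},\qquad \bar N(I,c)=|I|\,E\big(Y_01\{X_0\in c\}\big).
$$

Fix $R\ge d$. Let $\mathcal B_k(x)$ be the set of pairs $(J,c)$ in which $J\subset[-RM^k,RM^k]$ is a level-$k$ block and $c\in\mathcal P_k$ is contained in $B(x,Rs_k)$. The number of these pairs is bounded. Put $\Theta_k(x)=M^k\nu(B(x,2Rs_k))$.

**Proposition A.3.** *In both cases, for $\nu$-almost every $x$,*

$$
\max_{(J,c)\in\mathcal B_k(x)}|N(J,c)-\bar N(J,c)|=o(\Theta_k(x))\quad\text{almost surely}.
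$$

*Proof.* For $c\in\mathcal P_k$, let $v(c)$ be the $\nu$-measure of the ball of radius $Rs_k$ about the centre of $c$, and put $\theta(c)=M^kv(c)$. Cubes with $v(c)=0$ almost surely contain no observation, and are ignored.

If $c\subset B(x,Rs_k)$, then $\theta(c)\le\Theta_k(x)$. Moreover, for any nonnegative numbers $y(c)$,

$$
\int\sum_{c\in\mathcal P_k,\ c\subset B(x,Rs_k)}y(c)\,\nu(dx)\le\sum_{c\in\mathcal P_k}v(c)y(c).\tag{A.3}
$$

It suffices to treat $x$ in a bounded open set. Sums over $c\in\mathcal P_k$ may therefore be restricted to the cubes that meet this set. Write $D=N^+-N^-$ for the difference of the sums for the two copies. For random variables $F(c)$, $c\in\mathcal P_k$, put

$$
\|F\|_k^2=\sum_cv(c)\,E\big(F(c)/\theta(c)\big)^2 .
$$

STEP 1: *A variance bound.* A *particle* is a pair $e=(t,\pm)$. It has position $X_e=X_t^\pm$, mass $Y_e=Y_t^\pm$ and sign $\operatorname{sgn}e=\pm1$. Let $\tau_k(e)$ be the highest level $l\le k$ at which $I_l(t)$ is closed. At time $0$ we write simply $\tau_k$, and put $\tau=\sup_k\tau_k$. By Lemma A.2(b), $P(\tau\ge j)\le C\alpha_j$.

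A *release rule* at level $i$ assigns to each particle a fraction $r_i(e)\in[0,1]$. This fraction depends only on $\zeta_{I_i(t)}$ and on the place of $e$ in that block. It treats the two copies symmetrically, and it vanishes on closed blocks. For a block $J$ of level $k\ge i$ and any cube $c$, define

$$
G_{i,k}(J,c)=\sum_{e\in J}(\operatorname{sgn}e)\,r_i(e)\,Y_e\,1\{X_e\in c,\ \tau_k(e)<i\}.
$$

This is a function of $\zeta_J$ that changes sign under the swap and vanishes when $J$ is closed. If $k>i$ and $J$ is not closed, it is the sum of $G_{i,k-1}$ over the children of $J$. For the rules used below these variables are bounded, and hence centred. Lemma A.2(a) then gives, by induction,

$$
EG_{i,k}(c)^2\le(4M)^{k-i}\,EG_{i,i}(c)^2.\tag{A.4}
$$

STEP 2: *Convergence in mean.* Fix $L\ge1$ and $T>0$, and take $r_L(e)=1\{Y_e\le T\}$ on blocks that are not closed. Denote the resulting $G_{L,k}$ by $G_k^{L,T}$.

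The number of particles of a level-$L$ block that lie in $c$ is at most $2M^L$, and its mean is $2M^L\mu(c)$. Hence $EG_{L,L}(c)^2\le4T^2M^{2L}\mu(c)$. In both cases $\sum_c\mu(c)/v(c)\le Cs_k^{-d}$: in Case I because $v(c)\ge s_k^d$, and in Case II because $v(c)\ge\mu(c)$. By (A.4) and (A.2),

$$
\|G_k^{L,T}\|_k^2\le CT^2M^L\frac{4^k}{M^ks_k^d}\le CT^2M^L4^{-k}.\tag{A.5}
$$

Now take $T=L$. By (A.3) and (A.5), for $\nu$-almost every $x$ we have $E|G_k^{L,L}(c)|=o(\Theta_k(x))$, uniformly over $c\subset B(x,Rs_k)$. Furthermore $E|D(c)-G_k^{L,L}(c)|\le2M^k\mu_L(c)$, where

$$
\mu_L(A)=E\big(Y_0^+1\{X_0^+\in A\}1\{Y_0^+>L\text{ or }\tau\ge L\}\big).
$$

The densities $d\mu_L/d\nu$ decrease to zero almost everywhere. Apply the differentiation theorem to each of them, and then let $L\to\infty$. Since $E|N-\bar N|\le E|D|$, we obtain for $\nu$-almost every $x$

$$
\max_{c\subset B(x,Rs_k)}E|N(c)-\bar N(c)|=o(\Theta_k(x)).\tag{A.6}
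$$

STEP 3: *The quota rule.* Each particle has a waiting fraction $b_j(e)$, with $b_0=1$. At level $j\ge1$ we proceed as follows in each block $I$.

* If $I$ is closed, set $r_j=0$ and $b_j=1$. This cancels all earlier releases in $I$.
* If $I$ is neutral, set $r_j=0$ and $b_j=b_{j-1}$.
* If $I$ is open, then for each $c\in\mathcal P_j$ let $W=\sum_{e\in I,\,X_e\in c}b_{j-1}(e)Y_e$. For the particles in this sum, set
$$
r_j(e)=b_{j-1}(e)\min(1,\theta(c)/W),\qquad b_j(e)=b_{j-1}(e)-r_j(e).
$$
We say that $(I,c)$ *overflows* if $W>\theta(c)$.

By construction, $b_k(e)+\sum_{\tau_k(e)<i\le k}r_i(e)=1$. Thus, if $J$ is open at level $k$ and $(J,c)$ does not overflow,

$$
D(J,c)=\sum_{i\le k}G_{i,k}(J,c).\tag{A.7}
$$

Let $Q_i=\sum_\pm r_i(0,\pm)Y_0^\pm$ and $\pi_i=EQ_i$. The expected mass released at level $i$ in one block is $M^i\pi_i$. The variable $Q_i$ is $\mathcal G_i$-measurable, and it vanishes unless $I_i(0)$ is open. Lemma A.2(c) therefore gives $\pi_i\le2E(Q_i1\{\tau<i\})$. After level $\tau$ no release is cancelled, so $\sum_{i>\tau}Q_i\le Y_0^++Y_0^-$. It follows that

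$$
\sum_i\pi_i\le4EY_0.\tag{A.8}
$$

A box that overflows releases exactly the mass $\theta(c)$. Consequently

$$
\sum_k\sum_{c\in\mathcal P_k}v(c)P\big((J,c)\text{ overflows}\big)\le\sum_k\pi_k<\infty.\tag{A.9}
$$

For $c\in\mathcal P_k$ and $i\le k$, let $c_i\in\mathcal P_i$ be the cube containing $c$. At level $i$, the mass that one block releases in $c$ is at most $\theta(c_i)$. So $G_{i,i}(c)^2$ is at most $\theta(c_i)$ times this mass. Restrict the norm $\|\cdot\|_k$ to cubes satisfying

$$
\theta(c_i)\le A\,16^{i-k}\theta(c)\quad\text{for all }i\le k.\tag{A.10}
$$

On these cubes, (A.4) yields

$$
\|G_{i,k}\|_k^2=M^{-k}\sum_c\frac{EG_{i,k}(c)^2}{\theta(c)}\le M^{-k}(4M)^{k-i}A\,16^{i-k}M^i\pi_i=A\,4^{i-k}\pi_i.\tag{A.11}
$$

The same bound holds for any release rule that does not exceed $r_i$.

STEP 4: We prove that, for every $\varepsilon>0$,

$$
\sum_k\sum_{c\in\mathcal P_k}v(c)\,P\big(J\text{ is open},\ |D(J,c)|>\varepsilon\theta(c)\big)<\infty.\tag{A.12}
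$$

*Case I.* By (A.2), every cube satisfies (A.10) with $A=1$. Hence

$$
\sum_k\Big\|\sum_{i\le k}G_{i,k}\Big\|_k^2\le\sum_k\Big(\sum_{i\le k}2^{i-k}\pi_i^{1/2}\Big)^2\le4\sum_i\pi_i<\infty .
$$

Together with (A.7), (A.9) and Chebyshev's inequality, this proves (A.12).

*Case II.* Discard the cubes $c\in\mathcal P_k$ for which $v(c)<k^{-3}(s_k/s_i)^dv(c_i)$ for some $i<k$. A cube of $\mathcal P_i$ contains $(s_i/s_k)^d$ cubes of $\mathcal P_k$, and $\sum_{c'\in\mathcal P_i}v(c')\le C$ by bounded overlap. The discarded cubes therefore have $\sum v(c)\le Ck^{-2}$, which is summable in $k$. The remaining cubes satisfy (A.10) with $A=k^3$.

Let $T$ bound $Y_0$, and put $L_k=\lceil k/\log_2M\rceil$. For fixed $k$, let $G'_{i,k}$ correspond to the rule $r_i(e)1\{\tau_i(e)\ge L_k\}$. Note that $\tau_i(e)=\tau_k(e)$ whenever $\tau_k(e)<i\le k$. If $J$ is open and $(J,c)$ does not overflow, we may separate the particles with $\tau_k(e)<L_k$ from the others and write

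$$
D=G_k^{L_k,T}+\sum_{i\le k-3\log_2k}G'_{i,k}+\sum_{k-3\log_2k<i\le k}G'_{i,k}.
$$

The squared norm of the first term is $O(2^{-k})$ by (A.5). That of the second is $O(k^{-3})$ by (A.11) and (A.8). Both are summable.

For the third term we use first moments. Since $L_k\ge L_i$,

$$
\sum_cv(c)\frac{E|G'_{i,k}(c)|}{\theta(c)}\le\pi_i':=E\big(Q_i1\{\tau_i\ge L_i\}\big).
$$

Each $i$ occurs in the third term for $O(\log(i+1))$ values of $k$. The variable $\tau_i$ is $\mathcal G_i$-measurable, so Lemma A.2(c) applies again and gives

$$
\sum_i\pi_i'\log(i+1)\le2E\sum_{i>\tau}Q_i1\{\tau\ge L_i\}\log(i+1)\le4T\,E\log(1+\tau\log_2M).
$$

This is finite because $\sum_jP(\tau\ge j)/j\le C\sum_j\alpha_j/j<\infty$. The inequalities of Chebyshev and Markov, with (A.9), now prove (A.12).

STEP 5: *Removing the second copy.* By (A.3), (A.12), the Borel-Cantelli lemma and Lemma A.2(d), for $\nu$-almost every $x$ we have $\max_{\mathcal B_k(x)}|D|=o(\Theta_k(x))$ almost surely. Put

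$$
\Delta_k^\pm=\max_{\mathcal B_k(x)}|N^\pm-\bar N|/\Theta_k(x).
$$

Then $\Delta_k^+-\Delta_k^-\to0$ almost surely. Condition on the grid and on the first copy. The $\Delta_k^+$ become constants, while $\Delta_k^-\to0$ in probability by (A.6). Hence $\Delta_k^+\to0$ almost surely. ∎

**Corollary A.4.** *Assume (3.1) and Case I or II. For $\nu$-almost every $x$ the following holds almost surely. If a sequence $v_n$ satisfies $\nu(B(x,Ah_n))=O(v_n)$ for every fixed $A$, then for every continuous compactly supported $\varphi$ on $\mathbb R\times\mathbb R^d$,*

$$
\sum_{t\in\mathbb Z}\Big\{\varphi\Big(\frac tn,\frac{X_t-x}{h_n}\Big)Y_t-E\Big[\varphi\Big(\frac tn,\frac{X_t-x}{h_n}\Big)Y_t\Big]\Big\}=o(nv_n).
$$

*Proof.* Let $C_0$ be the constant in (3.1). For $t\ge n$ we have $C_0th_t^d\ge\sum_{s\le n}h_s^d\ge nh_n^d$. Summing this lower bound for $h_t^d$ over $n\le t\le Mn$ and using (3.1) again, we obtain

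$$
C_0th_t^d\ge nh_n^d\quad(t\ge n),\qquad Mh_{Mn}^d\ge C_0^{-2}(\log M)\,h_n^d.\tag{A.13}
$$

Choose $M$ with $\log M\ge2^{d+4}C_0^2$. For an integer $q\ge1$, let $s_j$ be the largest power of $2$ not exceeding $2^{-q}h_{M^{j+q+1}}$. Then (A.2) holds. Apply Proposition A.3 for every $q$ and every integer $R\ge d$. We may also assume that $E(Y_01\{X_0\in B(x,r)\})=O(\nu(B(x,r)))$ as $r\to0$.

Let $M^{j+q}\le n<M^{j+q+1}$. The ratios $M^j/n$ and $s_j/h_n$ are at most $2^{-q}$, and they are bounded below for fixed $q$. For a suitable $R$, the level-$j$ boxes that meet the support of $(t,y)\mapsto\varphi(t/n,(y-x)/h_n)$ therefore belong to $\mathcal B_j(x)$.

Over these boxes, $\sum|N-\bar N|=o(nv_n)$ and $\sum\bar N\le Cnv_n$, with $C$ independent of $q$. Replace $\varphi$ by a constant on each box. The sum in the statement is then at most $(C\epsilon_q+o(1))nv_n$ in absolute value, where $\epsilon_q$ bounds the oscillation of $\varphi$ on the rescaled boxes. Finally, $\epsilon_q\to0$ as $q\to\infty$. ∎

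### A.3 Proofs of Theorems 3.1 and 3.2

By linearity, we may assume $Y_t\ge0$ in Theorem 3.1. Let $g=fm$, and let $\Lambda_n$ be the measure with mass $Y_t/(nh_n^d)$ at $(t/n,(X_t-x)/h_n)$, for $t\in\mathbb Z$.

At a Lebesgue point of $g$ we have $E\Lambda_n(\varphi)\to g(x)\iint\varphi$ for continuous compactly supported $\varphi$. Corollary A.4, with $v_n=h_n^d$, shows that almost surely $\Lambda_n$ converges vaguely to $g(x)$ times Lebesgue measure. Vague convergence extends to regular functions, which proves (i).

For (ii), put

$$
\Delta_n=\sum_{t\le n}h_t^\lambda\Big(h_t^{-d}\psi(u_t)Y_t-g(x)\int\psi\Big).
$$

By (A.13), the monotone functions $\chi_n(s)=h_{\lceil sn\rceil}/h_n$ on $(1/2,1]$ take values in $[1,C]$. Let $\varphi_n(s,u)=1_{(1/2,1]}(s)\chi_n(s)^{\lambda-d}\psi(u/\chi_n(s))$. Then

$$
\frac{\Delta_n-\Delta_{\lfloor n/2\rfloor}}{nh_n^\lambda}=\Lambda_n(\varphi_n)-g(x)\iint\varphi_n+o(1).
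$$

By Helly's theorem, every subsequence has a further subsequence along which $\chi_n$ converges pointwise. Along it there is a function $\varphi$ such that, for almost every $(s,u)$, $\varphi_n(s_n,u_n)\to\varphi(s,u)$ whenever $(s_n,u_n)\to(s,u)$. The $\varphi_n$ are uniformly bounded and have a common compact support. By the extended continuous mapping theorem, the right-hand side tends to zero.

Thus $\Delta_n-\Delta_{\lfloor n/2\rfloor}=o(\sum_{n/2<t\le n}h_t^\lambda)$. Iterating this and using $\sum h_t^\lambda=\infty$ proves (ii).

For Theorem 3.2, apply (ii) to the responses $1$ and $Y_t$, with $\psi(u)=u^aK(u)$ and $\lambda=\eta+|a|$, $|a|\le2p$. By (B2), $\sum_{t\le n}h_t^\lambda=O(nh_n^\lambda)$. This forces $h_n^\lambda\ge c/n$, so the series diverges. With $e_1=(1,0,\dots,0)^\top$ we obtain

$$
S_n=f(x)\Sigma_n+o(1),\qquad T_n=f(x)m(x)\Sigma_ne_1+o(1),
$$

where

$$
\Sigma_n=\frac1n\sum_{t\le n}\Big(\frac{h_t}{h_n}\Big)^\eta H_tH_n^{-1}\Big(\int KUU^\top\Big)H_tH_n^{-1}.
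$$

Since $h_t\ge h_n$, the smallest eigenvalue of $\Sigma_n$ is at least that of $\int KUU^\top$, which is positive. Hence $S_n^{-1}T_n\to m(x)e_1$ when $f(x)>0$. ∎

### A.4 Proof of Theorem 4.1

We may assume $0\le Y_t\le1$. Put

$$
\Gamma_n=\sum_{t\le n}E\omega_t,\qquad V_n=\sum_{t\le n}\frac tnE\omega_t,\qquad \Delta_n=\sum_{t\le n}\big(\omega_tY_t-m(x)E\omega_t\big).
$$

There are $b,r>0$ with $K\ge b$ on $B(0,r)$. For $\mu$-almost every $x$ we have $E\omega_t\ge c(x)h_t^\eta$, and so $\Gamma_n\to\infty$.

Given $A$, choose $\varepsilon\in(0,1)$ with $r\varepsilon^{-\kappa}\ge A$. For $\varepsilon n/2<t\le\varepsilon n$ we have $rh_t\ge Ah_n$. These terms of $V_n$ show that

$$
nh_n^{\eta-d}\mu(B(x,Ah_n))=O(V_n).\tag{A.14}
$$

Hence Corollary A.4 applies with $v_n=V_n/(nh_n^{\eta-d})$.

Take $\varphi(s,u)=\chi(s)s^{\kappa(d-\eta)}K(us^\kappa)$, where $\chi$ is continuous and supported in $[1/4,2]$. All summands are nonnegative, so we can approximate $1_{(1/2,1]}$ from above and from below by such $\chi$. By (A.14), the resulting change in the expectations is an arbitrarily small multiple of $nv_n$. Thus

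$$
\sum_{n/2<t\le n}\big(\omega_tY_t-E(\omega_tY_t)\big)=o(V_n).
$$

The differentiation theorem and (A.14) give $\sum_{n/2<t\le n}E(\omega_t|m(X_t)-m(x)|)=o(V_n)$. Therefore $\Delta_n-\Delta_{\lfloor n/2\rfloor}=o(V_n)$.

Since $\sum_{i\ge0}V_{\lfloor n/2^i\rfloor}\le2\Gamma_n$, it follows that $\Delta_n=o(\Gamma_n)$. The same argument with the response $1$ gives $\sum_{t\le n}\omega_t\sim\Gamma_n$, and the theorem follows. ∎

### A.5 Proofs of Theorems 3.3 and 4.2

Both proofs use the following fact. Given a sequence of independent variables, let the event $A_n$ depend on the $n$-th variable, and $B_n$ on the earlier ones. Suppose that $\sum P(A_n)=\infty$, and that $P(B_n)\ge1/2$ for all $n$. Then

$$
P(A_n\cap B_n\text{ infinitely often})\ge1/2.\tag{A.15}
$$

Indeed, decompose according to the last $n\in[N,N']$ at which $A_n$ occurs. This gives $P(\bigcup A_n\cap B_n)\ge\frac12P(\bigcup A_n)$, with both unions taken over that range. Now let $N'\to\infty$, and then $N\to\infty$.

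*Proof of Theorem 3.3.* Theorem 3.2 gives (iii)$\Rightarrow$(i), and (i)$\Rightarrow$(ii) is trivial.

Suppose that (iii) fails. Choose increasing $n_i$ such that $y_i=n_ih_{n_i}^d\ge1$ and $\sum_{t\le n_i}h_t^d\ge4^iy_i$. Let $X$ be uniform on $[0,1]^d$. Independently, let $Y=iy_i$ with probability $2^{-i}/y_i$ for $i\ge1$, and $Y=0$ otherwise. Then $m\equiv2$.

Fix an interior point $x$, and $b>0$ such that $\{K\ge b\}$ has positive measure. For a constant $T$, put

$$
A_n=\{K(u_n)\ge b,\ Y_n\ge Tnh_n^d\},\qquad B_n=\Big\{\sum_{t<n}\omega_t\le2n\int K\Big\}.
$$

Markov's inequality gives $P(B_n)\ge1/2$. Also $\sum P(A_n)=\infty$, because

$$
\sum_nh_n^dP(Y\ge Tnh_n^d)\ge\sum_{i\ge T}\frac{2^{-i}}{y_i}\sum_{n\le n_i}h_n^d=\infty .
$$

On $A_n\cap B_n$ we have $\widehat m_n(x)\ge bT/(3\int K)$ for large $n$. This exceeds $3$ when $T$ is large, so (ii) fails by (A.15). ∎

*Proof of Theorem 4.2.* We may assume $\bar\alpha\le1$. The design will lie on the first coordinate axis. In this proof $M=4^{1/\kappa}$ and $\Lambda=M-1>3$.

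STEP 1: *A Cantor measure.* Let $\mu_0$ be the law of $\xi=3\sum_{l\ge1}\xi^{(l)}4^{-l}$, where the digits are i.i.d., equal to $1$ with probability $1/M$ and to $0$ otherwise. Let $c_k(x)$ be the set of points that share their first $k$ digits with $x$. Its diameter is $4^{-k}$, and its distance from the rest of the support is at least $2\cdot4^{-k}$.

The number $\theta_k(x)=M^k\mu_0(c_k(x))$ equals $\Lambda^i$, where $i$ counts the zeros among the first $k$ digits. In particular it is nondecreasing in $k$. Let $g_i(x)$ be the number of ones between the $i$-th zero and the next zero. Under $\mu_0$ the $g_i$ are independent, with $\mu_0(g_i\ge\ell)=M^{-\ell}$.

Put $a_r=\bar\alpha(\lceil\Lambda^{2^{r+1}}\rceil)/8$ for $r\ge0$. Then $a_r\downarrow0$, and $\sum a_r=\infty$ by condensation. For $2^r\le i<2^{r+1}$, let $\ell_i$ be the smallest integer with $M^{-\ell_i}\le2^{-r}(a_r-a_{r+1})$. Indices $i$ with $a_r=a_{r+1}$ are omitted throughout. Since $\ell_i\ge r/\log_2M$,

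$$
\sum_i\ell_iM^{-\ell_i}\ge c\sum_rr(a_r-a_{r+1})=\infty,\qquad\sum_{i:\lceil\Lambda^i\rceil>k}M^{-\ell_i}\le\frac{\bar\alpha(k)}8.\tag{A.16}
$$

STEP 2: *The process.* Given $\xi$, let $L=\lceil\Lambda^i\rceil$ with probability $\Lambda^{-i}1\{g_i(\xi)\ge\ell_i\}$ for $i\ge1$, and $L=1$ otherwise. By (A.16), $E(L1\{L>k\})\le\bar\alpha(k)/4$ for $k\ge1$.

Take i.i.d. copies $(\xi_s,L_s)$, $s\in\mathbb Z$, and independent symmetric signs $\epsilon_s$. Say that $s$ *covers* $t$ if $s\le t<s+L_s$. Put $(X_t,Y_t)=(\xi_s,\epsilon_s)$, where $s$ is the smallest index that covers $t$. This process is stationary, and $m\equiv0$. Moreover $\mu(A)\le E(L1\{\xi\in A\})$, so $\mu\ll\mu_0$.

The probability that some $s\le0$ covers $k$ is at most $E(L-k)_+\le\bar\alpha(k)/4$. Outside this event, the process from time $k$ on agrees with the one built from the indices $s\ge1$ alone. Hence $\alpha(k)\le\bar\alpha(k)$.

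STEP 3: *Long visits near $x$.* Let $W_s=\sum_{1\le t<s}\omega_t$. For $\mu_0$-almost every $x$, the ratio $\mu(B(x,r))/\mu_0(B(x,r))$ is bounded in $r$. Since $\eta<d$ and $\theta_j(x)$ is nondecreasing, for $s\le M^k$ we have

$$
EW_s\le C(x)\sum_{j\le k}4^{j(d-\eta)}\theta_j(x)\le C(x)\,4^{k(d-\eta)}\theta_k(x).\tag{A.17}
$$

Let $B_s$ be the event that $W_s\le4EW_s$ and that no earlier index covers $s$. Then $P(B_s)\ge1/2$.

Let $K\ge b>0$ on $B(0,r)$, and fix $\varepsilon\in(0,1)$ with $r(2\varepsilon)^{-\kappa}\ge1$. For each $i$ put $j_i=\min(g_i(x),\ell_i)$, and let $k_i$ be $j_i$ plus the position of the $i$-th zero of $x$. The $k_i$ are distinct, and $\theta_{k_i}(x)=\Lambda^i$. For $\varepsilon M^{k_i}/2<s\le\varepsilon M^{k_i}$ define

$$
A_s=\{\xi_s\in c_{k_i}(x),\ L_s=\lceil\Lambda^i\rceil\},\qquad\text{so that}\qquad P(A_s)=M^{-k_i}M^{j_i-\ell_i}.
$$

For all other $s$, let $A_s$ be empty.

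Under $\mu_0$, the variables $M^{j_i-\ell_i}$ are independent and lie in $[0,1]$, and their means are at least $\frac34\ell_iM^{-\ell_i}$. By (A.16) their sum diverges for almost every $x$. For such $x$ we have $\sum_sP(A_s)=\infty$.

Suppose that $A_s\cap B_s$ occurs and $s$ is large, so that $L_s\le s$. Then the $L_s$ observations from time $s$ on all equal $(\xi_s,\epsilon_s)$, and each has weight at least $bh_s^{\eta-d}$. By (A.17), their total weight is at least $c(x)W_s$, with $c(x)>0$. It follows that

$$
|\widehat m_{s-1}(x)|+|\widehat m_{s+L_s-1}(x)|\ge\frac{c(x)}{1+c(x)} .
$$

By (A.15), this happens infinitely often with probability at least $1/2$. ∎

### A.6 Proof of Theorem 5.1

For $\lambda<2p+3$ we have $\sum_{t\le n}h_t^\lambda\sim nh_n^\lambda/(1-\kappa\lambda)$. Theorem 3.1(ii) gives $S_n\to f(x)S$ almost surely. Combined with Taylor's formula, it also gives

$$
S_nH_n(\widehat\beta_n-\beta)=h_n^{p+1}\Big(f(x)\frac{m^{(p+1)}(x)}{(p+1)!}\,b+o(1)\Big)+\Big(\frac{\mathcal M_{n,i}}{nh_n^{\eta+i}}\Big)_{0\le i\le p},
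$$

where $\mathcal M_{n,i}=\sum_{t\le n}h_t^{\eta+i-1}u_t^iK(u_t)\varepsilon_t$ are square integrable martingales.

Apply Theorem 3.1(ii) to the responses $\sigma^2(X_t)$ and $\varepsilon_t^2$. It shows that the predictable covariation $\langle\mathcal M_i,\mathcal M_j\rangle_n$ and the total covariation $[\mathcal M_i,\mathcal M_j]_n$ are both, almost surely,

$$
nh_n^{2\eta+i+j-1}\big(f(x)\sigma^2(x)\widetilde S_{ij}+o(1)\big).\tag{A.18}
$$

Every square integrable martingale starting at zero satisfies

$$
P\big(|\mathcal M_n|\ge y,\ [\mathcal M]_n+\langle\mathcal M\rangle_n\le z\big)\le2e^{-y^2/(2z)}
$$

(Bercu and Touati, 2008, Theorem 2.1). By stopping, the same bound holds for $\max_{t\le n}|\mathcal M_t|$. Take $z=Cnh_n^{2\eta+2i-1}$ with $C>2f(x)\sigma^2(x)\widetilde S_{ii}$, and $y^2=4z\log\log n$. The Borel-Cantelli lemma along $n=2^k$, together with (A.18), proves the almost sure rate.

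The increments of $\sqrt{nh_n}\,\mathcal M_{n,i}/(nh_n^{\eta+i})$ are bounded by $C(nh_n^{2p+1})^{-1/2}|\varepsilon_t|$, and $nh_n^{2p+1}\to\infty$. So for each integer $T$, the Lindeberg sum eventually involves only terms with $|\varepsilon_t|>T$. By the differentiation theorem, its upper limit is at most

$$
Cf(x)\,E\big(\varepsilon_0^21\{|\varepsilon_0|>T\}\mid X_0=x\big)
$$

for almost every $x$. This tends to zero as $T\to\infty$. The martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1), with (A.18) and the Cramér-Wold device, completes the proof. ∎
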